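# When Two Sensors Can Localize a RF Target in an Unknown Planar NLOS Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a non-cooperative RF target can be localized from two non-line-of-sight paths in an unknown static planar environment. Each path obeys geometric optics and may bounce any number of times off curved surfaces. Each emission gives two angles of arrival and one time difference of arrival. The emissions are unlabeled and fill a region on which the two angles are coordinates.

We prove that these data determine all target locations up to one rigid motion, unless the rays of one sensor are parallel or the rays of both sensors are tangent to one, possibly degenerate, conic. Within the ray model, all these exceptions are ambiguous, apart from one rotationally symmetric configuration. A third sensor that measures only time differences removes every exception, provided its ray direction somewhere differs from the other two. If two calibrated sensors at known positions each receive a single bounce off a generic curved reflector, the absolute locations and both reflectors are determined.

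For generic ray families, we give a noiseless reconstruction in four linear steps. On uniformly generic Hölder classes of order $\beta>2$, we prove Lipschitz stability and an error of order $n^{-\beta/(2\beta+1)}+\eta$ from $n$ emissions with Gaussian timing noise and angle errors at most $\eta$. The rate in $n$ is minimax optimal.

**Keywords:** Target localization, non-line-of-sight, identifiability, TDOA, AOA

## I. Introduction

A sensor network that localizes a non-cooperative transmitter knows neither the time of emission nor the angle of departure. It must rely on time differences of arrival (TDOA) and angles of arrival (AOA). In a city, these are often measured only along non-line-of-sight (NLOS) paths, whose geometry depends on reflectors that nobody has surveyed.

Xu, Quitin, Leng, Tay and Razul [1] gave a distributed algorithm for this problem. They assume that each NLOS path has one flat bounce, that reflector orientations lie in a given set, and that the orientation at a reference sensor is known. The last assumption is there because a single emission is otherwise ambiguous.

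In this work, we ask how much of this prior knowledge is needed when many emissions are observed in the same environment. The TDOA is then a function of two variables, the two AOAs. The environment, however complicated, enters only through functions of one variable. We show that this redundancy is enough to recover the geometry, and we find all the cases in which it is not.

### A. Main Contributions

All results concern the planar ray model of Section II.

- We characterize exactly when two sensors determine the target locations up to a rigid motion (Theorem 1). No map, sensor position, AOA calibration or motion model is used, and the number of bounces is arbitrary. A third sensor with a different ray direction always suffices (Theorem 2).
- We remove the orientation priors from the single-bounce model (Theorem 3). Two calibrated sensors give absolute locations when the reflectors are generic curves. For flat walls and at least three sensors, three of them with distinct mirror images, absolute locations are determined exactly when the walls are neither concurrent nor all parallel.
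- Under an explicit genericity condition, we give a reconstruction by linear steps (Proposition 1). On Hölder classes where this condition holds uniformly, we prove stability and find the minimax rate (Theorem 4).

### B. Related Works

An NLOS delay with a free unknown bias carries no position information [2], and the same holds for TDOA [3]. Geometric methods therefore add structure. They use angles of departure and single bounces [4], [5], point-like virtual transmitters [6], or distances to flat walls [7]. Curved walls are reconstructed in [8] from cooperative ranges and reported positions.

Channel charting [9] seeks locations from unlabeled channel data, as we do. In that setting, [10] derives an approximate local metric under rich scattering, and Cramér–Rao bounds for rectilinear motion. Distance difference functions are known to determine a Riemannian manifold when the receivers fill an open set [11], [12]. We know of no earlier uniqueness theorem for two sensors and arbitrary unknown wavefronts.

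Several of our tools are classical. Lemma 2 is a form of the characterization of conics by the string construction, and our conic ambiguity is a shift of Poritsky's parameter [13], [14]. The main new step is to prove that no other ambiguity exists. It uses a bilinear argument from the rigidity theory of bipartite frameworks [15], [16]. The curves excluded by Assumption 1 are the hypercycles of Laguerre geometry [17]. Our flat-wall argument parallels camera calibration with mirrors [18].

Section II sets up the model and Section III gives the algorithm. Sections IV and V treat identifiability and accuracy, and Section VI concludes. Full proofs are in the appendices.

*Notations:* We write $e(\phi)=(\cos\phi,\sin\phi)$ and $e^\perp(\phi)=(-\sin\phi,\cos\phi)$. A *harmonic* is a linear combination of $\cos\phi$ and $\sin\phi$, and a *degree-one function* is a harmonic plus a constant. A *quadratic* is a polynomial of degree at most two. A function of $(s,t)$ is *separable* if it is a product of a function of $s$ and a function of $t$. The subscripts $s,t,x$ denote evaluation, so $a_s=a(s)$. Rigid motions include reflections.

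## II. System model

The target emits from points $\mathbf q$ of a planar region $\Omega$. Sensor $i\in\{1,2\}$ receives it along one path, of length $d_i(\mathbf q)$. Whatever reflections the path undergoes, geometric optics gives $\|\nabla d_i\|=1$ on $\Omega$. The gradient lines of $d_i$ are straight. Extended to full lines, they are the *rays* of sensor $i$. All points of $\Omega$ on one ray produce the same AOA $\theta_i$.

We assume that $(\theta_1,\theta_2)$ maps $\Omega$ diffeomorphically onto a product $I\times J$ of compact intervals. This holds on a suitable neighborhood of any point where the two AOAs have independent gradients.

An emission yields $s=\theta_1$, $t=\theta_2$ and the TDOA $F(s,t)=d_1-d_2$. The noiseless data are the function $F$, and the unknown is the location map $\mathbf q(s,t)$. The AOAs serve only as labels for the rays. The two paths may even end at the same array.

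Regard $I$ and $J$ as disjoint. Define $\phi$ on $I\cup J$ by $e(\phi_s)=\nabla d_1$ and $e(\phi_t)=-\nabla d_2$. The ray with label $x$ has an equation $e^\perp(\phi_x)\cdot\mathbf q=a_x$. Along it, $d_1$ or $-d_2$ equals $e(\phi_x)\cdot\mathbf q+h_x$. Differentiating across the rays gives
$$dh=-a\,d\phi. \tag{1}$$
Intersecting two rays gives
$$F(s,t)=h_s+h_t-(a_s-a_t)\cot\frac{\alpha}{2},\qquad \alpha=\phi_s-\phi_t, \tag{2}$$
$$(1+\cos\alpha)\,d\mathbf q=e(\phi_t)\,\partial_sF\,ds+e(\phi_s)\,\partial_tF\,dt. \tag{3}$$

Formally, a *scene* is a triple $z=(\phi,a,h)$ of $C^2$ functions on $I\cup J$ that satisfies (1), and for which $\sin\alpha$, $\partial_sF$ and $\partial_tF$ never vanish. By (3), $\mathbf q$ moves monotonically along each ray. Every scene therefore defines an embedded region and two path lengths with unit gradients.

Two scenes with the same $F$ are *congruent* if their location maps differ by a rigid motion. After that motion, (3) shows that their oriented rays agree. Their functions $h$ then differ by a constant $c$ on $I$ and by $-c$ on $J$, which is a common delay. A scene is *identifiable* if every scene with the same $F$ is congruent to it.

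## III. Linear algorithm for target localization

### A. Projective form of the TDOA

Since $\sin\alpha\neq0$, the directions of the two ray families fill disjoint compact arcs. After a rotation, $u=\tan(\phi/2)$ is therefore finite. Put $\rho(u)=1+u^2$, $A=\rho a$ and $f=h+au$. For a quadratic $Q$, let
$$\Theta_Q=2Q(u)\,df-Q'(u)\,dA+Q''A\,du .$$
Then (2) and (1) become
$$F=f_s+f_t-\frac{A_s-A_t}{u_s-u_t}, \tag{4}$$
$$\Theta_\rho=0. \tag{5}$$

For a Möbius map $\mu$, these equations are preserved by
$$(u,A,f)\mapsto\Big(\mu(u),\ \mu'(u)A,\ f+\frac{\mu''(u)}{2\mu'(u)}A\Big),$$
provided the roots of $\rho$ are also moved by $\mu$. It suffices to check this for affine maps and for $1/u$. In particular, $A$ transforms as a vector field.

### B. The algorithm

**Assumption 1.** On each of $I$ and $J$, the nine functions
$$a^2,\ a,\ a\cos\phi,\ a\sin\phi,\ 1,\ \cos\phi,\ \sin\phi,\ \cos2\phi,\ \sin2\phi$$
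are linearly independent.

Equivalently, $A^2$, $Au^j$ $(0\le j\le2)$ and $u^j$ $(0\le j\le4)$ are independent. In the following steps, Möbius maps are chosen to keep $u$ finite.

1. *Directions at each sensor.* Fix labels $t_1,t_2,t_3\in J$ of rays with distinct directions. For $t_4\in J$, put $F_j=F(\cdot,t_j)$ and $u_j=u(t_j)$. Find constants, with $(c,c')\ne0$, such that on $I$
$$c(F_1-F_2)(F_3-F_4)+c'(F_1-F_3)(F_2-F_4)+\sum_{j\le3}c_j(F_j-F_4)+c_0=0. \tag{6}$$
Assign distinct values to $u_1,u_2,u_3$ and obtain $u_4$ from
$$c(u_1-u_2)(u_3-u_4)+c'(u_1-u_3)(u_2-u_4)=0. \tag{7}$$
Repeat with the sensors exchanged.

2. *Alignment.* Find $T(u,U)\not\equiv0$, affine in each variable, such that $T(u_s,u_t)F$ has the form $f_0(s)+f_1(s)u_t+g_0(t)+g_1(t)u_s$. Apply a Möbius map on $J$ that turns the curve $T=0$ into $u=U$.

3. *Offsets.* Solve the linear equation (4) for $(A,f)$.

4. *Metric.* Find a quadratic $Q\ne0$ and a constant $c$ with $\Theta_Q=c\,du$. Add a multiple of $(Q,Q'/2)$ to $(A,f)$ to make $c=0$. Move the roots of $Q$ to $\pm i$ by a real Möbius map. Output the rays $\phi=2\arctan u$, $a=A/(1+u^2)$, and their intersections $\mathbf q(s,t)$.

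**Proposition 1.** *Under Assumption 1, every step has a solution, and the output is congruent to the true scene.*

## IV. Identifiability analysis

A *pencil* is a family of lines through one point, possibly at infinity. A scene is *conic* if the rays of each sensor form a pencil, or if all rays of both sensors are tangent to one ellipse, parabola or hyperbola. Asymptotes count as tangents.

A scene is *radial* if, for a suitable origin, $a=c$ on $I$ and $a=-c$ on $J$ with $c\ne0$ constant. All rays then touch one circle, and the TDOA depends only on the distance from its center.

**Theorem 1.** *A scene fails to be identifiable if and only if*

*(a) the rays of one sensor are all parallel, or*

*(b) the scene is conic and not radial.*

*In particular, a scene is identifiable if Assumption 1 holds, or if none of $\partial_sF$, $\partial_tF$ and $\partial_sF/\partial_tF$ is separable.*

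The last condition involves only the data. Two paths are the fewest possible, because one AOA is constant along a ray. The proof, given in Appendix B, has four parts.

1. Two scenes with the same data are congruent as soon as they are congruent on a small rectangle.
2. Equality of the data forces algebraic relations between their rays.
3. Condition (1) eliminates every nontrivial solution of these relations except parallel families and conics.
4. Explicit deformations show that (a) and (b) are ambiguous in the class of scenes.

Flat walls produce pencils, so they are among the exceptions. A third sensor handles them. It needs no AOA, so its path may be diffracted at a corner, as one path was in the experiment of [1].

**Theorem 2.** *Let two scenes have the same $F$. Supplement each by a $C^1$ path length $d_3$ with unit gradient, and suppose that $d_1-d_3$ is the same function of $(s,t)$ in both. If, at some point of the first scene, $\nabla d_3$ differs from both $\nabla d_1$ and $\nabla d_2$, then the scenes are congruent.*

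For single bounces, the law of reflection also fixes the rigid motion. Suppose now that the sensor positions $\mathbf p_i$ are known and the AOAs are true angles. Write the illuminated arc of the first reflector as $\mathbf p_1+r(\theta)e(\theta)$, with $r>0$. Let $\gamma(\theta)$ be its tangent angle, and put $\delta=\gamma-\theta$.

**Theorem 3.** *(a) Consider an identifiable scene in which each of the two paths has one bounce off a $C^3$ reflector. Suppose that*
$$\cos\gamma,\ \sin\gamma,\ \cos\delta,\ \sin\delta,\ r\sin\delta,\ r\sin\delta\cos\theta,\ r\sin\delta\sin\theta \tag{8}$$
*are linearly independent on $I$. Then, among such single-bounce configurations, $F$ determines $\mathbf q$ and both illuminated arcs. The hypotheses hold on a $C^3$-open and dense subset of the reflector pairs that produce a scene.*

*(b) Suppose that $N\ge3$ sensors measure AOA and TDOA, each through one flat wall. Let sensors 1 and 2 produce a scene, and let the mirror images of sensors 1, 2 and 3 be distinct. Among flat-wall configurations, the data determine $\mathbf q$ and the wall lines if and only if these lines are neither concurrent nor all parallel.*

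## V. Accuracy analysis

Fix $\beta>2$ and $L>0$. Let $\mathcal H$ be the class of scenes such that

- $\phi,a,h$ have Hölder norm of order $\beta$ at most $L$;
- $|\sin\alpha|$, $|\partial_sF|$ and $|\partial_tF|$ are at least $1/L$;
- both $L^2$ Gram matrices in Assumption 1 have eigenvalues at least $1/L$.

We measure error by
$$\operatorname{dist}(\tilde{\mathbf q},\mathbf q)=\inf_g\|g\circ\tilde{\mathbf q}-\mathbf q\|_{L^2(I\times J)},$$
where $g$ ranges over rigid motions.

**Assumption 2.** There are $n$ emissions, whose true AOA pairs are i.i.d. with a density bounded above and below on $I\times J$. Each measured AOA has an arbitrary error of size at most $\eta$. The TDOA errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of all true and measured angles.

**Theorem 4.** *There are constants $C,c>0$, independent of $n$, $\eta$ and the scenes, with the following properties.*

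*(a) For any two scenes in $\mathcal H$, $\operatorname{dist}(\tilde{\mathbf q},\mathbf q)\le C\|\tilde F-F\|_{L^2}$.*

*(b) Under Assumption 2, a least-squares estimator with values in $\mathcal H$ satisfies*
$$\sup_{\mathcal H}\ \mathbb E\operatorname{dist}(\hat{\mathbf q},\mathbf q)^2\le C\big(n^{-2\beta/(2\beta+1)}+\eta^2\big).$$

*(c) If $L$ is large enough, every estimator has worst-case risk at least $c\,n^{-2\beta/(2\beta+1)}$, even when $\eta=0$.*

Since $\hat{\mathbf q}$ is uniformly Lipschitz, the bound in (b) also holds, after alignment, for locating a new emission from its noisy AOAs. The rate is that of one-dimensional regression, although the location map has two variables and no location is ever observed.

## VI. Conclusion

We have characterized the planar scenes in which two NLOS paths localize a non-cooperative target up to a rigid motion. Outside the explicit exceptions, unlabeled emissions replace prior knowledge of the reflectors.

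The results assume one persistent smooth path per sensor. The stability constant comes from a compactness argument, and we do not claim that the least-squares estimator is computationally efficient. Three-dimensional scenes and experimental evaluation are not treated here.

## Appendix A. Preliminary lemmas

Put $\omega=1-\cos\alpha$ and
$$\ell=(e^\perp(\phi),-a),\qquad Z=\ell\times\ell'=(a\phi'e^\perp-a'e,\ \phi'),\qquad W=\det[\ell,\ell',\ell''].$$
Differentiating (2) and using (1) gives
$$\omega\,\partial_sF=\langle Z_s,\ell_t\rangle,\qquad \omega\,\partial_tF=\langle Z_t,\ell_s\rangle, \tag{9}$$
$$\sin\alpha\ \partial_s\partial_tF=\phi_t'\,\partial_sF-\phi_s'\,\partial_tF. \tag{10}$$
Thus $Z$ never vanishes. Since $Z\times Z'=W\ell$, the rays over an interval form a pencil exactly when $W\equiv0$ there. We use two elementary facts.

**(F1)** If $\langle\ell_0,Z\rangle\equiv0$ on an interval for some $\ell_0\ne0$, then $W\equiv0$ there. Otherwise $\ell$ would be parallel to $\ell_0$ on a subinterval, forcing $Z=0$. Written out, such a relation is $a\,d\kappa-\kappa\,da+c\,d\phi=0$, where $\kappa$ is a harmonic and $(\kappa,c)\ne0$.

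**(F2)** Suppose that $\langle P_s,X_t\rangle+\langle P_t,X_s\rangle=0$ on $I\times J$, and that $X$ spans $\mathbb R^k$ on each interval. Then $P_s=MX_s$ and $P_t=-M^TX_t$ for a constant matrix $M$. To see this, choose a basis among the $X_t$ and solve for $P_s$.

**Lemma 1.** *Two scenes with the same $F$ are congruent if $\cos\alpha=\cos\tilde\alpha$ on a subrectangle.*

*Proof.* After a rigid motion and a choice of lifts, $\phi=\tilde\phi$ on both sides of the subrectangle. Enlarge these sides to maximal intervals $I_1,J_1$ with this property.

With $w=\log|\tan(\alpha/2)|$, equation (10) reads
$$\partial_s\partial_tF+\partial_tw\,\partial_sF+\partial_sw\,\partial_tF=0 .$$
Hence $w-\tilde w$ is constant along the vector field $(\partial_tF,\partial_sF)$. This field crosses every side of $I_1\times J_1$ transversally.

If $I_1\ne I$, it follows that $w=\tilde w$, and so $\phi_s=\tilde\phi_s$, slightly beyond $I_1$. This contradicts maximality. Thus $I_1=I$, and likewise $J_1=J$. By (3), $\tilde{\mathbf q}-\mathbf q$ is constant. ∎

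**Lemma 2.** *The following are equivalent:*

1. *the scene is conic;*
2. *$\ell^TM\ell\equiv0$ on $I\cup J$ for some symmetric $M\ne0$;*
3. *$\partial_sF/\partial_tF$ is separable;*
4. *$\Lambda:=W_s(\partial_tF)^3-W_t(\partial_sF)^3\equiv0$.*

*In that case $Z=jM\ell$ for a nonvanishing $C^1$ function $j$.*

*Proof.* A nonsingular $M$ describes the tangents to a conic. If $M$ is singular, each of the regular projective curves $\ell(I)$, $\ell(J)$ lies in a line, so each family is a pencil. Conversely, two pencils give a singular $M$. This proves 1 ⇔ 2.

In the singular case, (9) shows that no ray of one sensor belongs to the other pencil. Hence $M\ell\ne0$ in all cases. Both $Z$ and $M\ell$ are orthogonal to $\ell$ and $\ell'$, so $Z=jM\ell$. Then (9) gives $\partial_sF/\partial_tF=j_s/j_t$, which is 3.

From (9) and $Z\times Z'=W\ell$ we get
$$\partial_s\partial_t\log\Big|\frac{\partial_sF}{\partial_tF}\Big|=\frac{\Lambda}{\omega(\partial_sF)^2(\partial_tF)^2},$$
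so 3 implies 4.

Assume 4. If $W$ vanishes at one point, it vanishes on both intervals, and we have two pencils. Otherwise $\ell$ spans $\mathbb R^3$ on each interval, and
$$\langle W_s^{-1/3}Z_s,\ell_t\rangle=\langle W_t^{-1/3}Z_t,\ell_s\rangle .$$
By (F2), $W^{-1/3}Z$ equals $M\ell$ on $I$ and $M^T\ell$ on $J$, so $\ell^TM\ell\equiv0$. By (F1), $M$ is invertible. An invertible $3\times3$ matrix is not skew, so its symmetric part gives 2. ∎

**Lemma 3.** *Let $\phi$ be nonconstant on $I$ and on $J$.*

*(a) If $(u,\tilde A,\tilde f)$ also satisfies (4), then $\tilde A-A=P(u)$ and $\tilde f-f=P'(u)/2\pm c$ for a quadratic $P$, with opposite signs on $I$ and $J$. This changes $\Theta_Q$ by $(QP''-Q'P'+Q''P)\,du$, a constant multiple of $du$.*

*(b) If $\Theta_Q=c\,du$ and $Q$ is not a multiple of $\rho$, then $W\equiv0$.*

*Proof.* (a) With $D=\tilde A-A$ and $m=\tilde f-f$, we have
$$D_s-D_t=(m_s+m_t)(u_s-u_t).$$
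Subtract this identity for two values of $t$ with different $u_t$. It follows that $m_s$ is affine in $u_s$, with slope equal to the corresponding difference quotient of $m$ on $J$. By symmetry, $m$ is affine on both intervals with a common slope. Thus $m_s+m_t=k(u_s+u_t)+k'$, and $D-ku^2-k'u$ is constant.

(b) Put $\tau=Q'\rho-Q\rho'$. Then $\tau=\rho\kappa(\phi)$ for a nonzero harmonic $\kappa$. Using (5),
$$\rho\,\Theta_Q=A\,d\tau-\tau\,dA=\rho^2(a\,d\kappa-\kappa\,da).$$
Since $du=\rho\,d\phi/2$, fact (F1) applies. ∎

## Appendix B. Proof of Theorem 1

### A. The local alternative

**Proposition 2.** *Let two scenes have the same $F$, and let $\phi'\neq0$ on subintervals $I_0$ and $J_0$. Then the scenes are congruent, or the first is conic on a subrectangle of $I_0\times J_0$.*

*Proof.* Write $(\chi,b,\tilde h)$ for the second scene and $(v,B,\tilde f,\tilde\rho)$ for its projective form. We shrink $I_0$ and $J_0$ freely. On each, we may assume that $\chi$ is constant or that $\chi'\ne0$. In the latter case, we may assume that $v$ is a Möbius function of $u$ either throughout or on no subinterval. The formulas are symmetric in the two sensors, so there are three cases.

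**Case 1: $\chi$ is constant on $I_0$.** Formula (2) for the second scene gives $F=b(s)k(t)+l(t)$, with $b'k\ne0$. Use $\phi$ itself as the label on both intervals. Where $k'\neq0$, (10) becomes
$$\sin(s-t)=\frac{k}{k'}-\frac{b}{b'}-\frac1{b'}\frac{l'}{k'} .$$
Applying $\partial_s\partial_t$ would make $\sin(s-t)$ separable, which is false. Hence $k'\equiv0$ and $\partial_s\partial_tF=0$. The scene is conic by Lemma 2.

**Case 2: $\chi'\ne0$ on both intervals, and $v$ is Möbius in $u$ on $I_0$.** Apply a Möbius map to the second scene so that $v=u$ on $I_0$.

Suppose first that $v=u$ on $J_0$ too. By Lemma 3(a), the first scene satisfies $\Theta_{\tilde\rho}=c\,du$. By Lemma 3(b), either $W\equiv0$ or $\tilde\rho$ is a multiple of $\rho$. In the latter case, the Möbius map preserves $\{\pm i\}$, so $\chi=\pm\phi+\text{const}$ and Lemma 1 gives congruence.

Otherwise, we may assume $v_t\ne u_t$ on $J_0$. Regard $A$, $B$ and $m=f-\tilde f$ on $I_0$ as functions of $u$. By (4),
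$$\frac{A(u)-A_t}{u-u_t}-\frac{B(u)-B_t}{u-v_t}=m(u)+m_t. \tag{11}$$

*Rationality.* Choose three values of $t$ for which the six numbers $u_t,v_t$ are distinct. The resulting linear system for $A(u),B(u),m(u)$ has a determinant with a pole at each chosen $u_t$, so the determinant is not identically zero. Hence $A,B,m$ are rational, and (11) holds for all complex $u$.

Shrink $J_0$ so that $u_t$ and $v_t$ avoid their poles. Taking residues gives
$$A_t=A(u_t),\qquad B_t=B(v_t). \tag{12}$$
If $A$ is a quadratic, then $\partial_s\partial_tF=0$ and we are done. Otherwise the vector field $A$ has a pole on the Riemann sphere.

*Location of the poles.* Our identities are algebraic, so we may apply a complex Möbius map to both scenes and move any chosen pole to infinity. Then $A=ru^k+r_*u^{k-1}+\cdots$, with $r\neq0$ and $k\ge3$. For $A[u,U]=(A(u)-A(U))/(u-U)$, we have
$$\partial_UA[u,U]=ru^{k-2}+(2rU+r_*)u^{k-3}+O(u^{k-4}).$$

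Differentiate (11) in $t$ and compare positive powers of $u$. The function $B$ has the same degree $k$, with leading coefficient $\tilde r$ satisfying $ru_t'=\tilde rv_t'$. Thus $v_t=\nu(u_t)$, where $\nu$ is affine with slope $\lambda=r/\tilde r$. If $k\ge4$, the next coefficient gives $r=\lambda^2\tilde r$, so $\lambda=1$.

The same argument applies to any pole of $B$. Therefore $\nu$ is a Möbius map, different from the identity, that fixes every pole of $A$ and $B$. If $\nu$ has two fixed points, these poles are simple, meaning $k=3$.

*A symmetry.* Put
$$\Psi(u,U)=\frac{\rho'A'-\rho''A}{2\rho}(u)-\partial_uA[u,U].$$
By (4), (5) and (12), $dF=\Psi(u_s,u_t)\,du_s+\Psi(u_t,u_s)\,du_t$. Comparison with the second scene gives
$$\Psi(u,U)=\tilde\Psi(u,\nu U)=\nu'(u)\,\tilde\Psi(\nu u,U),$$
and hence
$$\Psi(u,U)=\nu'(u)\,\Psi(\nu u,\nu^{-1}U). \tag{13}$$

If $\nu$ has one fixed point, take $\nu(u)=u+1$. By (13), the rational function $\Psi$ depends only on $u+U$. Then $\partial_sF/\partial_tF=u_s'/u_t'$ is separable, and Lemma 2 applies.

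If $\nu$ has two fixed points, take $\nu(u)=\lambda u$ with $\lambda\ne1$. Up to added quadratics,
$$A=r_1u^3+\frac{r_2}{u},\qquad B=\frac{r_1}{\lambda}u^3+\frac{\lambda r_2}{u},\qquad (r_1,r_2)\ne0.$$
Write $\rho=\rho_2u^2+\rho_1u+\rho_0$. Substitution gives, for some constant $c$,
$$u\Psi=-r_1uU-\frac{r_2}{uU}-\frac{R(u)}{2u\rho(u)},$$
$$R=r_1\rho_1u^4+4r_1\rho_0u^3+cu^2+4r_2\rho_2u+r_2\rho_1.$$
Comparison of the two scenes gives $R/\rho=\tilde R/\tilde\rho$.

In a real coordinate, the roots of $\rho$ and of $\tilde\rho$ are non-real conjugate pairs. The two pairs are therefore equal or disjoint. If they are equal, take $\rho=\tilde\rho$. Comparing coefficients gives
$$r_1\rho_1=r_1\rho_0=r_2\rho_2=r_2\rho_1=0.$$
Since $\rho$ has distinct roots on the sphere, this forces $r_1=r_2=0$, a contradiction.

So the pairs are disjoint, and $\rho$ divides $R$ as a binary form. Thus $R/\rho$ is a quadratic. By (13), $R/(u\rho)$ is invariant under $u\mapsto\lambda u$, so it is constant. Then $u\Psi(u,U)$ is symmetric, and
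$$\frac{\partial_sF}{\partial_tF}=\frac{u_s'/u_s}{u_t'/u_t}$$
is separable. Lemma 2 applies again.

**Case 3: $\chi'\ne0$, and $v$ is Möbius in $u$ on no subinterval of $I_0$ or $J_0$.** Put $H=h-\tilde h$. For a label $x$, define
$$P_x(\phi,\chi)=H_x\sin\delta\sin\epsilon+a_x\cos\delta\sin\epsilon-b_x\sin\delta\cos\epsilon,$$
where $\delta=(\phi-\phi_x)/2$ and $\epsilon=(\chi-\chi_x)/2$. Multiplying $F-\tilde F=0$ by $\sin(\alpha/2)\sin(\tilde\alpha/2)$ gives
$$P_s(\phi_t,\chi_t)+P_t(\phi_s,\chi_s)=0.$$

Each $P_x$ is a linear form in $X=e(\phi/2)\otimes e(\chi/2)$. The vector $X$ spans $\mathbb R^4$ on both intervals, since $1,u,v,uv$ are independent there. So (F2) applies.

For a degree-one function $\kappa$, let $\kappa^*$ be the symmetric bilinear form in $e(\phi/2)$ and $e(\phi_x/2)$ that equals $\kappa$ when $\phi=\phi_x$. Its $\phi$-derivative there is $\kappa'/2$. The skew forms are the multiples of $\sin\delta$. Splitting the matrix from (F2) in this way in both angles gives
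$$P_x=\kappa^*\sin\epsilon-\tilde\kappa^*\sin\delta\pm(\Phi^*+c\sin\delta\sin\epsilon).$$
Here $\kappa(\phi)$ and $\tilde\kappa(\chi)$ have degree one, and $\Phi(\phi,\chi)$ has degree one in each angle. The upper sign holds on $I_0$ and the lower sign on $J_0$.

Evaluate $P_x$, its first derivatives and its mixed derivative at $(\phi_x,\chi_x)$:
$$\Phi=0,\quad a=\kappa\pm\partial_\chi\Phi,\quad b=\tilde\kappa\mp\partial_\phi\Phi,\quad H=\kappa'-\tilde\kappa'\pm(\partial_\phi\partial_\chi\Phi+c). \tag{14}$$
If $\Phi$ is the zero function, then $A$ is the same quadratic on both intervals, so $\partial_s\partial_tF=0$ and we are done. Assume $\Phi\not\equiv0$, and write
$$\Phi=c_0+p(\phi)+\tilde p(\chi)+e(\phi)^TGe(\chi),$$
with harmonics $p,\tilde p$. Let $k,\tilde k$ be the constant terms of $\kappa,\tilde\kappa$. By (1), $dH=-a\,d\phi+b\,d\chi$. Substituting (14) reduces this to
$$(k\pm\tilde p')\,d\phi=(\tilde k\mp p')\,d\chi. \tag{15}$$

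In the variables $(u,v)$, the curve $\Phi=0$ has bidegree at most $(2,2)$. Its components of bidegree at most $(1,1)$ contain no subarc of our two arcs. There is at most one other irreducible component $\Gamma$, so both arcs lie on $\Gamma$. Both versions of the algebraic identity (15) therefore hold on all of $\Gamma$. Adding and subtracting them shows that
$$Y_1=\tilde k\,\partial_\phi+k\,\partial_\chi,\qquad Y_2=-p'\,\partial_\phi+\tilde p'\,\partial_\chi$$
are tangent to both arcs. In particular, $p=0$ if and only if $\tilde p=0$. We show that both fields vanish.

Suppose $Y_1\ne0$. On an arc, $\chi=\lambda\phi+\text{const}$ with $\lambda\notin\{0,\pm1\}$. After substitution, the terms of $\Phi$ have frequencies $0$, $1$, $|\lambda|$, $|1+\lambda|$ and $|1-\lambda|$. The frequency $\max(1,|\lambda|)$ occurs only once. So one of $p,\tilde p$ vanishes, and hence both do. The remaining three frequencies are distinct, which gives $\Phi\equiv0$, a contradiction.

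Suppose $Y_2\ne0$. Rotate the two scenes so that $p=p_0\cos\phi$ and $\tilde p=-\tilde p_0\cos\chi$, with $p_0,\tilde p_0>0$. Then $Y_2=p_0u\,\partial_u+\tilde p_0v\,\partial_v$. On a subarc, $|v|$ is therefore proportional to $|u|^\lambda$, where $\lambda=\tilde p_0/p_0$.

After this substitution in $(1+u^2)(1+v^2)\Phi$, the monomials $1$ and $u^2v^2$ are the only ones of lowest and highest order. Their coefficients $\Phi(0,0)$ and $\Phi(\pi,\pi)$ must vanish. But these differ by $2(p_0-\tilde p_0)$. Hence $\lambda=1$ and $v$ is Möbius in $u$, a contradiction.

Thus $\kappa$ is a harmonic and $p=\tilde p=0$. On both arcs, (14) gives
$$(a-\kappa)^2=\big(e(\phi)^TGe^\perp(\chi)\big)^2=\|G^Te(\phi)\|^2-c_0^2\|e(\phi)\|^2. \tag{16}$$
This is a nonzero homogeneous quadratic equation in $\ell$, so the scene is conic. ∎

### B. From local to global

Suppose that a scene is not identifiable and that neither ray family is parallel. Let $\bar I$ and $\bar J$ be the closures of $\{\phi'\ne0\}$ in $I$ and $J$. Both are nonempty. By Proposition 2, Lemma 2 and continuity, $\Lambda=0$ on $\bar I\times\bar J$. Outside $\bar I\cup\bar J$, the function $\phi$ is locally constant, so $W=0$.

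If $W$ vanishes somewhere on $\bar I\cup\bar J$, then $\Lambda=0$ forces $W\equiv0$. Otherwise, $\bar I=\{s:W_s\neq0\}$ is open and closed, so $\bar I=I$, and likewise $\bar J=J$. In either case $\Lambda\equiv0$, and the scene is conic.

### C. Radial scenes are identifiable

In a radial scene, $\phi'$, $W$ and $\partial_s\partial_tF$ never vanish. Also $A=c\rho$ on $I$ and $A=-c\rho$ on $J$, which rules out (12). The proof of Proposition 2 thus leaves only congruence or (16).

In (16) with $a=c$, the terms of frequency one give $\kappa=0$. Then $\|G^Te(\phi)\|$ is constant, so $G$ is a multiple of an orthogonal matrix. Since $\Phi\not\equiv0$, the equation $\Phi=0$ gives $\chi=\pm\phi+\text{const}$. This contradicts Case 3.

### D. The exceptions are ambiguous

*Parallel rays.* We may suppose that $\phi\equiv0$ on $J$. Then $h_t$ is constant and
$$F=\Big(h_s-a_s\cot\frac{\phi_s}2\Big)+h_t+a_t\cot\frac{\phi_s}2 .$$
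By (1), the differential of the bracket is $-(1+\cos\phi)\,d(a/\sin\phi)$.

Fix $\lambda>0$ with $\lambda\neq1$. On $J$, put $\tilde\phi=0$ and $\tilde a=a/\lambda$. On $I$, define $\tilde\phi$ and $\tilde a$ by
$$\cot\frac{\tilde\phi}2=\lambda\cot\frac\phi2,\qquad (1+\cos\tilde\phi)\,d\frac{\tilde a}{\sin\tilde\phi}=(1+\cos\phi)\,d\frac{a}{\sin\phi}.$$
Obtain $\tilde h$ from (1). A suitable constant of integration gives $\tilde F=F$, while $\cos\tilde\alpha\ne\cos\alpha$.

*Conics.* Suppose that the scene is conic and neither family is parallel. Use $\int j$ from Lemma 2 as the label on each interval, so that $Z=M\ell$. Extend both families slightly along the conic, keeping this normalization, and extend $h$ by (1).

By (9), $\partial_sF=\partial_tF$. So the shift $(s,t)\mapsto(s+\epsilon,t-\epsilon)$ gives a scene with the same $F$. If all small shifts give congruent scenes, then $\phi_s'+\phi_t'=0$. Hence $\phi'=k$ on $I$ and $\phi'=-k$ on $J$, with $k\neq0$ constant.

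But $\phi'=(M\ell)_3=\kappa(\phi)-M_{33}a$ for a harmonic $\kappa$. A harmonic cannot be a nonzero constant on an interval, so $M_{33}\ne0$. After a translation, $a=\mp k/M_{33}$, and the scene is radial.

Finally, a parallel family makes $\partial_sF$ or $\partial_tF$ separable, and a conic scene makes their ratio separable. Both violate Assumption 1. This completes the proof of Theorem 1. ∎

## Appendix C. Proofs of Theorems 2 and 3

### A. Theorem 2

Put $\mathbf n_i=\nabla d_i$. Since $\partial_t\mathbf q$ is parallel to $\mathbf n_1$ and $\partial_s\mathbf q$ is parallel to $\mathbf n_2$,
$$\frac{\partial_t(d_1-d_3)}{\partial_t(d_1-d_2)}=\frac{\|\mathbf n_1-\mathbf n_3\|^2}{\|\mathbf n_1-\mathbf n_2\|^2},\qquad 
\frac{\partial_s(d_2-d_3)}{\partial_s(d_2-d_1)}=\frac{\|\mathbf n_2-\mathbf n_3\|^2}{\|\mathbf n_1-\mathbf n_2\|^2}.$$
Near the given point, the data thus determine the nondegenerate triangle $\mathbf n_1\mathbf n_2\mathbf n_3$ up to similarity. Its circumradius is one, so they determine $\|\mathbf n_1-\mathbf n_2\|^2=2+2\cos\alpha$. Lemma 1 applies. ∎

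### B. Theorem 3(a)

Put $\mathbf p_1=0$. The law of reflection gives
$$\phi=2\gamma-\theta,\qquad a=-r\sin2\delta,\qquad h=2r\sin^2\delta,\qquad \cot\delta=r'/r. \tag{17}$$
Hence $a\sin\delta+h\cos\delta=0$.

Take another configuration with the same data, and move it rigidly so that the two location maps agree. Its first sensor is now at some $\mathbf p$, with AOA $\tilde\theta=2\vartheta\pm\theta$ for a constant $\vartheta$. Its ray data on $I$ are $(\phi,a,h+c)$. The same identity, with the origin moved to $\mathbf p$, reads
$$a\sin\frac{\phi-\tilde\theta}2+(h+c)\cos\frac{\phi-\tilde\theta}2+\mathbf p\cdot e\Big(\frac{\phi+\tilde\theta}2\Big)=0.$$
By (17), the two signs give, respectively,
$$2r\sin\delta\sin\vartheta+c\cos(\delta-\vartheta)+\mathbf p\cdot e(\gamma+\vartheta)=0,$$
$$2r\sin\delta\sin(\vartheta-\theta)+c\cos(\gamma-\vartheta)+\mathbf p\cdot e(\delta+\vartheta)=0.$$

Independence of (8) excludes the second equation. In the first, it forces $\sin\vartheta=c=0$ and $\mathbf p=0$. So the motion is the identity, and both path lengths agree. The formula for $h$ in (17), applied to each sensor with its rays oriented along $\nabla d_i$, then determines both arcs.

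For genericity, note that Assumption 1 and independence of (8) are open conditions. By (17), each list is independent as a list of analytic functions of free variables $(\theta,r,r')$. Its evaluation determinant at nine, or seven, points is thus a nonzero analytic function of the corresponding 1-jets. An arbitrarily small $C^3$ perturbation of the reflector makes it nonzero. ∎

### C. Theorem 3(b)

Let $S_i$ be the reflection in wall $i$. Then $S_i\mathbf q=\mathbf p_i+d_ie(\theta_i)$ and $d_i=\|\mathbf q-S_i\mathbf p_i\|$. The first three images $S_i\mathbf p_i$ are distinct, so Theorem 2 applies. A second configuration therefore has $\tilde{\mathbf q}=g\mathbf q$ and $\tilde d_i=d_i+c$.

On an open set, the isometry $\tilde S_igS_i$ moves every point radially from $\mathbf p_i$ by the distance $c$. Hence $c=0$, and $g=\tilde S_iS_i$ for all $i$. If $g$ is not the identity, it is a rotation about a point on every wall, or a translation perpendicular to every wall.

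Conversely, if the walls are concurrent or parallel, take a small motion $g$ of this kind. Each $\tilde S_i=gS_i$ is a reflection with $\tilde S_ig\mathbf q=S_i\mathbf q$, so the data are unchanged. ∎

## Appendix D. Proof of Proposition 1

*Step 1.* By (4), the $4\times4$ matrix with rows
$$\big(1,\ u_j,\ F_j-f_{t_j},\ u_j(F_j-f_{t_j})+A_{t_j}\big)$$
is singular for every $s$. Its determinant is unchanged when a common constant is added to the $F_j$. Its quadratic part is, up to sign,
$$(u_1-u_3)(u_2-u_4)(F_1-F_2)(F_3-F_4)-(u_1-u_2)(u_3-u_4)(F_1-F_3)(F_2-F_4).$$
So a relation (6) exists.

Conversely, (4) shows that, with $u=u_s$ and $A=A_s$,
$$(u-u_j)(u-u_k)(F_j-F_k)=(u_k-u_j)A+\text{a quadratic in }u.$$
Multiplying any relation (6) by $\prod_{j\le4}(u-u_j)$ thus gives a relation among the nine functions of Assumption 1. The coefficient of $A^2$ must vanish, which is (7). This recovers $u$ on each interval up to a Möbius map.

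*Step 2.* The condition is invariant under separate Möbius maps on $I$ and $J$, so we work in the true coordinate. By (4), $T=u-U$ is a solution.

Conversely, let $w_j=1/\prod_{k\ne j}(u_j-u_k)$ for $j,k\le3$. Since $\sum w_j=\sum w_ju_j=0$, the sum $\sum w_jT(u,u_j)F_j$ is affine in $u$. Substitute (4) and multiply by $\prod_{j\le3}(u-u_j)$. This shows that $T(u,u)A$ is a polynomial of degree at most four. By Assumption 1, $T(u,u)\equiv0$, so $T$ is a multiple of $u-U$.

*Steps 3 and 4.* Assumption 1 excludes pencils. By Lemma 3, the admissible $Q$ are exactly the nonzero multiples of the true $\rho$, expressed in the current coordinate. Adding $(Q,Q'/2)$ changes $c$ by the nonzero constant $2QQ''-Q'^2$, so $c$ can be removed.

The output satisfies (4) and (5), and its directions are $\pm\phi+\text{const}$. Lemma 1 gives congruence. ∎

## Appendix E. Proof of Theorem 4

### A. The linearized problem

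Let $z\in\mathcal H$, and let $\dot z=(\dot\phi,\dot a,\dot h)$ be a variation. Linearizing (2) gives
$$\omega\dot F=\langle P_s,X_t\rangle+\langle P_t,X_s\rangle, \tag{18}$$
where now $X=(1,\cos\phi,\sin\phi,a)$ and
$$\langle P_x,X\rangle=\dot h_x\big(1-\cos(\phi-\phi_x)\big)+\dot a_x\sin(\phi-\phi_x)+\dot\phi_x(a_x-a).$$

**Lemma 4.** *If $\dot F=0$ and $d\dot h=-\dot a\,d\phi-a\,d\dot\phi$, then $\dot z$ is an infinitesimal rigid motion plus a common delay.*

*Proof.* By (F2), $P_s=MX_s$ and $P_t=-M^TX_t$. Also $X_s^TMX_s=0$. By Assumption 1, the symmetric part of $M$ is a multiple of $\operatorname{diag}(1,-1,-1,0)$. It contributes a common delay.

With $Y=(1,\cos\phi,\sin\phi)$, the skew part has the form
$$a_x\kappa(\phi)-\kappa(\phi_x)a+\det[\mathbf k,Y(\phi_x),Y(\phi)],$$
where $\kappa$ has degree one. Put $\mu=\det[\mathbf k,Y,Y']$, which also has degree one. The skew part contributes
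$$\dot\phi=\kappa,\qquad \dot a=a\kappa'+\mu,\qquad \dot h=a\kappa''+\mu'.$$

Let $\kappa_1$ be the harmonic part of $\kappa$, and $\mu_0$ the constant part of $\mu$. The constraint becomes $a\,d\kappa_1-\kappa_1\,da+\mu_0\,d\phi=0$. By (F1), $\kappa_1=\mu_0=0$. What remains is a rotation and a translation. ∎

### B. Stability

Let $\mathcal G$ be the group generated by rigid motions, common delays and shifts of $\phi$ by $2\pi$ on either interval. Put
$$D(\tilde z,z)=\inf_{g\in\mathcal G}\|g\tilde z-z\|_{L^2}.$$
For scenes in $\mathcal H$, the Gram bound confines near-minimizing $g$ to a bounded set. So the moved scenes have uniformly bounded Hölder norms, and $\operatorname{dist}\le CD$. It suffices to prove $D\le C\|\tilde F-F\|_{L^2}$.

Suppose this fails. After moving $\tilde z_k$, we obtain pairs with
$$0<\epsilon_k:=\|\tilde z_k-z_k\|_{L^2}\le2D(\tilde z_k,z_k),\qquad \|\tilde F_k-F_k\|_{L^2}=o(\epsilon_k).$$
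Along a subsequence, both sequences converge in $C^2$, with $z_k\to z\in\mathcal H$. The limits have the same $F$, so they are congruent by Theorem 1. Hence $\epsilon_k\to0$ and $\tilde z_k\to z$.

Let $\dot z_k=(\tilde z_k-z_k)/\epsilon_k$, and pass to a weak limit $\dot z$ in $L^2$. By the mean value theorem, the expression (18) at $z$, applied to $\dot z_k$, tends to zero in $L^2$.

Integrate it in $t$ against four functions dual to the components of $X_t$. This gives $P_s^{(k)}=M_kX_s+o(1)$ in $L^2$, where the matrices $M_k$ converge by weak convergence. The same holds on $J$. The map from $\dot z_x$ to $P_x$ has a uniformly bounded left inverse. Hence $\dot z_k\to\dot z$ strongly, $\dot z$ is $C^2$, and $\dot F=0$.

Subtracting (1) for the two scenes gives $d\dot h_k=-\dot a_k\,d\tilde\phi_k-a_k\,d\dot\phi_k$, which passes to the limit in distributions. By Lemma 4, $\dot z$ is the velocity at $z$ of a one-parameter subgroup $g_\epsilon$ of $\mathcal G$. Then
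$$\|g_{-\epsilon_k}\tilde z_k-z_k\|_{L^2}=o(\epsilon_k),$$
which contradicts $\epsilon_k\le2D(\tilde z_k,z_k)$. This proves (a).

### C. Upper bound

By the entropy bound for Hölder balls on an interval [19], there is a finite set $\mathcal S\subset\mathcal H$ whose TDOA functions form an $\epsilon$-net in the supremum norm, with $\log(2|\mathcal S|)\le C\epsilon^{-1/\beta}$. Clip the measured angles to $I\times J$. Let $\hat z\in\mathcal S$ minimize the sum of squared TDOA residuals.

Let $\|\cdot\|_n$ be the empirical norm and $\xi$ the noise vector. Let $y^0$ be the noiseless TDOA vector. Let $\hat y$ and $y^*$ be the predictions, at the measured angles, of $\hat z$ and of the net point nearest the truth. Then $\|y^*-y^0\|_n\le\epsilon+C\eta$, and
$$\|\hat y-y^0\|_n^2\le\|y^*-y^0\|_n^2+2\langle\xi,\hat y-y^*\rangle_n.$$

Conditionally on all angles, the inner product is at most $\sigma n^{-1/2}\zeta\|\hat y-y^*\|_n$. Here $\zeta$ is a maximum of at most $|\mathcal S|$ absolute standard normal variables, so $\mathbb E\zeta^2\le C\log(2|\mathcal S|)$. Replacing the measured angles by the true ones costs another $C\eta$. At the true angles we therefore get
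$$\mathbb E\|\hat F-F\|_n^2\le C\big(\epsilon^2+\eta^2+n^{-1}\epsilon^{-1/\beta}\big).$$

The functions involved are uniformly bounded. Bernstein's inequality and a union bound over $\mathcal S$ give
$$\mathbb E\|\hat F-F\|_{L^2}^2\le C\,\mathbb E\|\hat F-F\|_n^2+Cn^{-1}\log(2|\mathcal S|).$$
Take $\epsilon=n^{-\beta/(2\beta+1)}$ and apply (a). This proves (b).

### D. Lower bound

Fix a smooth scene that satisfies Assumption 1, and take $L$ so large that all constraints defining $\mathcal H$ are strict.

On the left half of $I$, place $m$ disjoint rescaled copies of a smooth bump, of width of order $1/m$ and height $c_1m^{-\beta}$. Add any subset of them to $a$, keep $\phi$, and update $h$ by (1). For small $c_1$, all these scenes lie in $\mathcal H$. Their TDOA functions differ by $O(c_1m^{-\beta})$, so the Kullback–Leibler divergences between the data laws are $O(c_1^2nm^{-2\beta})$.

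By the Varshamov–Gilbert bound [20, Lemma 2.9], for $m\ge8$ there are at least $2^{m/8}$ subsets that differ pairwise in at least $m/8$ bumps. The corresponding location maps are separated in $L^2$ by a constant times $c_1m^{-\beta}$.

These maps all coincide when $s$ is in the right half of $I$. A rigid motion that aligns two of them within $\epsilon$ is therefore within $C\epsilon$ of the identity on bounded sets. So the separation also holds for $\operatorname{dist}$, up to a constant.

Take $m$ of order $n^{1/(2\beta+1)}$ and $c_1$ small. The divergences are then a small multiple of $m$, and Fano's inequality proves (c). ∎

## References

[1] W. Xu, F. Quitin, M. Leng, W. P. Tay and S. G. Razul, "Distributed localization of a RF target in NLOS environments," arXiv:1408.3195.

[2] Y. Qi, H. Kobayashi and H. Suda, "Analysis of wireless geolocation in a non-line-of-sight environment," *IEEE Trans. Wireless Commun.*, vol. 5, 2006.

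[3] C. Dickerson, S. Masrur, Ö. Özdemir and I. Güvenç, "NLOS-aware TDOA-based UAV localization: Cramér-Rao bounds, measurement modeling, and experimental validation," arXiv:2610.30053.

[4] H. Miao, K. Yu and M. Juntti, "Positioning for NLOS propagation: Algorithm derivations and Cramer–Rao bounds," *IEEE Trans. Veh. Technol.*, vol. 56, 2007.

[5] A. Kakkavas et al., "Position information from single-bounce reflections," arXiv:2012.01597.

[6] C. Gentner et al., "Multipath assisted positioning with simultaneous localization and mapping," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[7] M. Kreković, I. Dokmanić and M. Vetterli, "Shapes from echoes: Uniqueness from point-to-plane distance matrices," arXiv:1902.09959.

[8] "Geometry-aware curved wall reconstruction using cooperative bistatic range measurements," arXiv:2612.30193.

[9] C. Studer et al., "Channel charting: Locating users within the radio environment using channel state information," arXiv:1807.05247.

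[10] Z. Xing and J. Chen, "Self-localizing radio mapping via spatially regularized Bayesian trajectory inference," arXiv:2512.13701.

[11] M. Lassas and T. Saksala, "Determination of a Riemannian manifold from the distance difference functions," arXiv:1510.06157.

[12] S. Ivanov, "Distance difference representations of Riemannian manifolds," arXiv:1806.05257.

[13] H. Poritsky, "The billiard ball problem on a table with a convex boundary—an illustrative dynamical problem," *Ann. of Math.*, vol. 51, 1950.

[14] A. Glutsyuk, I. Izmestiev and S. Tabachnikov, "Four equivalent properties of integrable billiards," arXiv:1909.09028.

[15] E. Bolker and B. Roth, "When is a bipartite graph a rigid framework?" *Pacific J. Math.*, vol. 90, 1980.

[16] W. Whiteley, "Infinitesimal motions of a bipartite framework," *Pacific J. Math.*, vol. 110, 1984.

[17] A. Bobenko, W. Schief and J. Techter, "Checkerboard incircular nets: Laguerre geometry and parametrisation," *Geom. Dedicata*, vol. 204, 2020.

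[18] P. Sturm and T. Bonfort, "How to compute the pose of an object without a direct view?" *Proc. ACCV*, 2006.

[19] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
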